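# Statistical limits for asymmetry in superposed cell lineages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicated genealogies of dividing cells can be analyzed jointly, cell by cell, or first be merged position by position, for instance by averaging. The cost of merging is determined for the asymmetric bifurcating autoregressive process observed through a supercritical two-type Galton–Watson process with positive reproduction probabilities. For Gaussian processes with the same marginal law at all positions, even the full unordered lists of measurements are shown to carry a Fisher information on the dependence parameters of the order of the number of occupied positions, rather than the number of cells. The resulting minimax rate for the slopes is attained by least squares on the averaged tree, for stable processes with nondegenerate i.i.d. noise having four moments. The fixed points keep the rate of the joint analysis. For $m$ trees of $n$ generations, and outside an explicit degenerate family of reproduction laws, the proportion of Gaussian information retained drops from one to zero around an explicit threshold $\log m=\chi n$, with a normal profile of width $\sqrt n$.

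## 1 Introduction

A cell lineage experiment attaches a measurement, such as a growth rate, to each observed node of a binary tree. The bifurcating autoregressive (BAR) process of Cowan and Staudte (1986) describes how this measurement is inherited. Guyon (2007) let the two daughters follow different equations, and de Saporta, Gégout-Petit and Marsalle (2011) modeled missing cells by a two-type Galton–Watson (GW) process.

Several colonies are usually filmed. In their study of aging in *E. coli*, Stewart et al. (2005) merged 94 trees into an averaged genealogy. De Saporta, Gégout-Petit and Marsalle (2014), hereafter SGM, instead pooled all mother–daughter pairs in one least-squares criterion. For a fixed number of trees, they proved asymptotic normality at the rate given by the square root of the number of cells, and derived five symmetry tests.

We ask how far these results can be extended to merged data. Every position-wise summary, whether it uses means, variances, medians or histograms, is a function of the *superposed genealogy*. This records the unordered list of measurements at each position and forgets only their colonies of origin.

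For Gaussian models with a common marginal law, we prove that a position contributes a bounded amount of information on inheritance, however many cells it holds. This gives a minimax lower bound for all position-wise methods, and plain averages attain it for the slopes. Missing data decide how much is lost, since they spread the colonies over different positions. If all patterns of missing daughters have positive probability and the number of trees is fixed, the estimator of SGM can be asymptotically reproduced from averages alone. This remains true for exponentially many trees, up to a threshold that we identify.

The closest earlier work concerns two unordered lists. This is the broken sample problem of DeGroot and Goel (1980); see also Chan and Loh (2001), and Plackett (1977) for binary data. Bai and Hsing (2005) proved that the correlation of a broken Gaussian sample cannot be estimated consistently, and Jiao, Wu and Xu (2025) studied its likelihood ratio against independence. Here there are exponentially many dependent lists of all sizes, and we need a local bound that adds up along the tree. The minimax results of Bitseki Penda, Hoffmann and Olivier (2017) for bifurcating chains assume that the genealogy is known. Regression on group averages goes back at least to the pseudo-panels of Deaton (1985). Our count of occupied positions follows the standard analysis of digital trees and cascades (Jacquet and Szpankowski, 1991; Bertoin, 2008; Park et al., 2009).

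Section 2 explains the method behind the lower bound. Section 3 defines the model and Section 4 states the results. Section 5 relates them to the tests and designs of SGM. The proofs are in the appendices.

## 2 Methodology

Consider a smooth parametric model with score $\xi$, and a reduction $\mathcal S$ of the data. The Fisher information of $\mathcal S$ is $\mathbb E[\mathbb E(\xi|\mathcal S)^2]$. In our problem this conditional expectation is a sum over all ways of reassembling the trees. It need not be computed, because
$$\mathbb E[\mathbb E(\xi|\mathcal S)^2]\le \mathbb E[(\xi-\Psi)^2]\qquad\text{whenever }\mathbb E(\Psi|\mathcal S)=0 .$$

Suppose that $\xi=\sum_{j=1}^N s(F_j)$, where $N\ge2$, the $F_j$ are i.i.d. and $s$ is centered. Let $\psi$ be a symmetric square integrable kernel with $\mathbb E[\psi(F_1,F_2)|F_1]=s(F_1)$, and set $\Psi=(N-1)^{-1}\sum_{j<j'}\psi(F_j,F_{j'})$. Then
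$$\xi-\Psi=-\frac1{N-1}\sum_{j<j'}\big(\psi(F_j,F_{j'})-s(F_j)-s(F_{j'})\big).$$
As in Hoeffding (1948), these terms are orthogonal, so that
$$\mathbb E[(\xi-\Psi)^2]=\frac{N}{2(N-1)}\big(\mathbb E\psi^2-2\mathbb Es^2\big)\le\mathbb E\psi^2. \tag{2.1}$$

The bound does not depend on $N$. The task is therefore to find such a kernel with zero conditional expectation given $\mathcal S$. We obtain it from *crossovers*, which exchange a subtree between two colonies and leave all the lists unchanged. Crossovers also leave the earlier generations unchanged. The corrected scores are thus martingale differences, and the bounds (2.1) add up over the positions.

## 3 Model

### 3.1 Bifurcating autoregressive model

Position $k\ge1$ has daughters $2k$ and $2k+1$, generation $|k|=\lfloor\log_2k\rfloor$ and type $i(k)=k\bmod 2$. Let $\mathbb G_n$ be generation $n$ and $\mathbb T_n=\bigcup_{\ell\le n}\mathbb G_\ell$. In tree $j\in\{1,\dots,m\}$,
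$$X_{(j,2k+i)}=a_i+b_iX_{(j,k)}+\varepsilon_{(j,2k+i)},\qquad i\in\{0,1\}.$$
The ancestors $X_{(j,1)}$ are i.i.d. The pairs $(\varepsilon_{(j,2k)},\varepsilon_{(j,2k+1)})$ are i.i.d., centered and independent of the ancestors, with variances $\sigma_0^2,\sigma_1^2$ and covariance $\rho$. We write $\theta=(a_0,b_0,a_1,b_1)$, and $x_i^*=a_i/(1-b_i)$ for the fixed points.

### 3.2 Observation process

Let $\delta_{(j,k)}$ indicate that cell $(j,k)$ is observed. Ancestors are observed, and descendants of missing cells are missing. An observed cell of type $i$ has daughter indicators $\omega\in\{0,1\}^2$ with probability $p^{(i)}(\omega)$, independently of the other cells and of the BAR processes.

Let $p_{il}$ be the probability that its daughter of type $l$ is observed, and let $\pi$ be the dominant eigenvalue of $\mathbf P=(p_{il})$. We write $\mathbb P_{\overline{\mathcal E}}$ for the probability conditioned on the event $\overline{\mathcal E}$ that at least one tree survives. In asymptotic statements, $n\to\infty$ and $m=m_n\ge1$ is an arbitrary sequence unless specified. We use three assumptions, in which $B\ge4$ is a fixed constant.

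**(H.1)** The eight probabilities $p^{(i)}(\omega)$ are positive, and $\pi>1$.

**(H.2)** One has $|a_i|\le B$ and $|b_i|\le1-1/B$. The ancestors and the noise have fourth moments at most $B$. The eigenvalues of the covariance matrix of a noise pair are at least $1/B$.

**(H.3)** The numbers $p_{00}$, $p_{11}$ and $\sqrt{p_{01}p_{10}}$ are not all equal.

### 3.3 Superposed and averaged genealogies

Set $J_k=\{j:\delta_{(j,k)}=1\}$ and $N_k=|J_k|$. The *superposed genealogy* $\mathcal S_n$ consists of the multisets $\{X_{(j,k)}:j\in J_k\}$ for $k\in\mathbb T_n$. The *averaged genealogy* $\mathcal A_n$ keeps only their sizes $N_k$ and their means $\overline X_k$.

Let $q_k=\mathbb P(\delta_{(1,k)}=1)$, which is the product of the $p_{il}$ along the path to $k$. The expected number of observed cells is of order $m\pi^n$. The expected number of occupied positions is
$$u_n=\sum_{k\in\mathbb T_n}\big(1-(1-q_k)^m\big).$$

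### 3.4 The balanced Gaussian model

Fix $\mu\in\mathbb R$, $v>0$ and a matrix $\mathbf P$ arising under (H.1). In the *balanced model*, the ancestors have law $\mathcal N(\mu,v)$, the noise is Gaussian, and
$$a_i=\mu(1-b_i),\qquad\sigma_i^2=v(1-b_i^2),\qquad\rho=v(\kappa-b_0b_1).$$
Every cell then has law $\mathcal N(\mu,v)$, and a mother and her daughters have correlation matrix
$$\mathbf C=\begin{pmatrix}1&b_0&b_1\\ b_0&1&\kappa\\ b_1&\kappa&1\end{pmatrix}.$$
Given $\mathbf P$, the reproduction laws are determined by $r_i=p^{(i)}(1,1)$.

The parameter $\eta=(b_0,b_1,\kappa,r_0,r_1)$ ranges over the open convex set $\mathcal D$ on which $\mathbf C$ is positive definite and (H.1) holds. Every symmetric, stationary, nondegenerate Gaussian BAR process is balanced, so these models are relevant to tests of symmetry.

## 4 Inference

We write $x\asymp y$ when $cy\le x\le Cy$ for positive constants that do not depend on $m$, $n$ or the direction $h$ below.

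### 4.1 Information in the superposed genealogy

For $h\in\mathbb R^5$, let $I_n(h)$ be the Fisher information on $\eta$ in direction $h$ of the $m$ labelled trees up to generation $n$. Let $I_n^{\mathcal S}(h)$ be that of $\mathcal S_n$. Let $\iota_i(h)$ be that of one observed mother of type $i$ with her daughters.

**Theorem 4.1.** *Consider the balanced model and a compact convex set $K\subset\mathcal D$. Uniformly in $\eta\in K$, $m\ge1$ and $n\ge2$,*
$$I_n(h)\asymp m\pi^n\|h\|^2,\qquad I_n^{\mathcal S}(h)\asymp u_n\|h\|^2 .$$
*Moreover,*
$$0\le I_n^{\mathcal S}(h)-\sum_{k\in\mathbb T_{n-1}}\mathbb P(N_k=1)\,\iota_{i(k)}(h)\le C\|h\|^2\sum_{k\in\mathbb T_{n-1}}\mathbb P(N_k\ge2). \tag{4.1}$$

**Corollary 4.2.** *In the same setting, every function $T$ of $\mathcal S_n$ with values in $[0,1]$ satisfies*
$$|\mathbb E_\eta T-\mathbb E_{\eta'}T|\le C\sqrt{u_n}\,\|\eta-\eta'\|,\qquad\eta,\eta'\in K .$$

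### 4.2 Least-squares estimation from the averaged genealogy

The pooled estimator $\widehat\theta_n$ of SGM and its counterpart $\overline\theta_n$ based on $\mathcal A_n$ minimize respectively
$$\sum_{i=0}^1\sum_{k\in\mathbb T_{n-1}}\sum_{j\in J_{2k+i}}\big(X_{(j,2k+i)}-a_i-b_iX_{(j,k)}\big)^2$$
and
$$\sum_{i=0}^1\sum_{k\in\mathbb T_{n-1}}N_{2k+i}\big(\overline X_{2k+i}-a_i-b_i\overline X_k\big)^2.$$
Write $\overline\theta_n=(\overline a_0,\overline b_0,\overline a_1,\overline b_1)$ and $\overline x_i^*=\overline a_i/(1-\overline b_i)$. An estimator is set to zero when it is not uniquely defined.

**Theorem 4.3.** *Fix reproduction laws satisfying (H.1). Under $\mathbb P_{\overline{\mathcal E}}$, uniformly over the BAR processes satisfying (H.2),*
$$\widehat\theta_n-\theta=O_P\big((m\pi^n)^{-1/2}\big),\qquad\overline x_i^*-x_i^*=O_P\big((m\pi^n)^{-1/2}\big),$$
$$\overline b_i-b_i=O_P\Big(\big(u_n+m\pi^n(x_0^*-x_1^*)^2\big)^{-1/2}\Big).$$

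When the fixed points differ, the means vary across positions and reveal the slopes at the full rate. Some restriction such as balance is therefore needed in the lower bound. In the worst case, the two bounds match.

**Corollary 4.4.** *Fix reproduction laws satisfying (H.1), and work under $\mathbb P_{\overline{\mathcal E}}$ within the class (H.2).*

*(i) There is $c>0$ such that, for large $n$, every estimator $\widetilde b_0$ based on $\mathcal S_n$ satisfies*
$$\sup\mathbb P_{\overline{\mathcal E}}\big(|\widetilde b_0-b_0|\ge cu_n^{-1/2}\big)\ge1/4 .$$

*(ii) Let $d_n,e_n>0$ tend to zero. Consider testing $(a_0,b_0)=(a_1,b_1)$ against*
$$|x_0^*-x_1^*|\ge d_n\quad\text{or}\quad|b_0-b_1|\ge e_n,$$
*with risk the sum of the two maximal error probabilities. If $\min(m\pi^nd_n^2,u_ne_n^2)\to\infty$, some tests based on $\mathcal A_n$ have risk tending to zero. If this minimum tends to zero, all tests based on $\mathcal S_n$ have risk at least $1-o(1)$.*

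Thus no position-wise summary has better minimax rates for these problems than the average.

### 4.3 Phase transitions

Let $e^{\Lambda(s)}$ be the dominant eigenvalue of the matrix $(p_{il}^s)$, and set
$$\chi=-\Lambda'(1),\qquad\chi_0=-\Lambda'(0)=-\frac14\sum_{i,l}\log p_{il}.$$
Under (H.1) and (H.3), $\Lambda''>0$ and $0<\chi<\chi_0$. If (H.3) fails, $\Lambda$ is affine and $\chi=\chi_0=\log(2/\pi)$.

**Theorem 4.5.** *Assume (H.1) and (H.3), and let $\log m=\gamma n+O(1)$. Then*
$$u_n\asymp\begin{cases}m\pi^n&\text{if }\gamma\le\chi,\\ n^{-1/2}m^se^{n\Lambda(s)}&\text{if }\gamma=-\Lambda'(s)\text{ with }0<s<1,\\ 2^n&\text{if }\gamma\ge\chi_0,\end{cases}$$
*with constants that may depend on $\gamma$ and on the $O(1)$ term. If (H.1) holds and (H.3) fails, $u_n\asymp\min(m\pi^n,2^n)$ for all $m$.*

At the first transition, the loss can be computed exactly. Under (H.3), say that the design has *index* $\tau\in[-\infty,+\infty]$ if
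$$\frac{\log m-\chi n}{\sqrt{n\Lambda''(1)}}\longrightarrow\tau .$$
If (H.3) fails, say that it has index $\pm\infty$ if $\log m-\chi n\to\pm\infty$. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.6.** *Assume (H.1), and let the design have index $\tau$.*

*(i) In the balanced model, for every $\eta\in\mathcal D$ and $h\ne0$,*
$$I_n^{\mathcal S}(h)/I_n(h)\longrightarrow\Phi(-\tau).$$

*(ii) If $\tau=-\infty$, then $\sqrt{m\pi^n}\,(\overline\theta_n-\widehat\theta_n)\to0$ in $\mathbb P_{\overline{\mathcal E}}$-probability, for every BAR process satisfying (H.2).*

A fixed number of trees has index $-\infty$. Under (H.1–2) and their own assumptions, the central limit theorem of SGM for $\widehat\theta_n$ therefore holds for $\overline\theta_n$, with the same covariance.

## 5 Consequences for data analysis

### 5.1 Symmetry tests

By Theorem 4.3, the comparison of fixed points keeps its rate after averaging. Three other tests of SGM are limited by Corollary 4.2.

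Start from a symmetric balanced model with a nonzero slope. Moving $b_0$ by a small amount $e$ creates differences of order $e$ between $(a_0,b_0)$ and $(a_1,b_1)$, and between $\sigma_0^2$ and $\sigma_1^2$. Moving $r_0$ does the same for $p^{(0)}$ and $p^{(1)}$. If $e=o(u_n^{-1/2})$, no test based on $\mathcal S_n$ has asymptotic power above its level against these alternatives.

### 5.2 Orders of magnitude

The *E. coli* data used by SGM contain 22394 cells on at most 1023 positions. Their simulation sets 2 to 10 have $p_{il}=\pi/2$ and $m=100$. At $n=15$, the quantity $me^{-\chi n}=m(\pi/2)^n$ runs from about $40$ down to about $0.01$, so these designs lie on both sides of the threshold.

The threshold is not a function of $\pi$ alone. For $\pi=1.2$, one has $\chi\approx0.51$ if all $p_{il}=0.6$, and $\chi\approx0.38$ if both rows of $\mathbf P$ equal $(0.9,0.3)$.

## 6 Conclusion

Under (H.1–2), the extent to which the inference of SGM on $\theta$ can do without colony labels is as follows.

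- The fixed points are always estimable from averages at the pooled rate.
- The minimax rate for the slopes is $u_n^{-1/2}$, both for averages and for complete lists.
- In the balanced Gaussian model, a design of index $\tau$ retains the proportion $\Phi(-\tau)$ of the information.

The constants in Theorem 4.1 have not been optimized. We have not determined the transition profile when (H.3) fails.

## Appendix A. Technical notation and occupied positions

Let $\mathcal F_\ell$ be generated by the labelled observations up to generation $\ell$. Let $Z_\ell=\sum_{k\in\mathbb G_\ell}N_k$, let $U_\ell$ be the number of occupied positions in $\mathbb G_\ell$, and set $v_\ell=\sum_{k\in\mathbb G_\ell}\min(1,mq_k)$.

Assume (H.1). Then $\mathbb P(\overline{\mathcal E})$ is bounded below uniformly in $m$, so bounds in $\mathbb P$-probability also hold under $\mathbb P_{\overline{\mathcal E}}$. By the Perron–Frobenius theorem, summing over the descendants $l$ of $k$ at distance $d$ gives
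$$\sum_lq_l/q_k\asymp\pi^d. \tag{A.1}$$

### A.1 Preliminary results

**Lemma A.1.** *For $n\ge2$ and $i\in\{0,1\}$, one has $c\pi^n\le u_n\le Cm\pi^n$ and*
$$u_n\asymp v_n\asymp v_{n-2}\asymp\sum_{k\in\mathbb T_{n-1},\,i(k)=i}\mathbb P(N_k\ge1).$$

*Proof.* One has $\mathbb P(N_k\ge1)\asymp\min(1,mq_k)$ and $v_{\ell+1}\le2v_\ell$. Since $\min(1,xy)\ge y\min(1,x)$ for $y\le1$, Eq. (A.1) gives $v_{\ell+d}\ge c\pi^dv_\ell$. Summing over generations yields $u_n\asymp v_n\asymp v_{n-2}$, and $c\pi^n\le v_n\le Cm\pi^n$. The positions of type $i$ in $\mathbb G_{n-1}$ alone contribute at least $cv_{n-2}$ to the last sum. $\square$

For $k\in\mathbb G_{n-2}$, let $M'_k$ be the number of trees in which all four granddaughters of $k$ are observed. Set $M'=\sum_kM'_k$.

**Lemma A.2.** *Under $\mathbb P_{\overline{\mathcal E}}$, $u_n=O_P(U_{n-2})$ and $m\pi^n=O_P(M')$.*

*Proof.* Put $\ell=n-2$. Given $\mathcal F_\ell$, $M'$ dominates a binomial variable with parameters $Z_\ell$ and $\min(r_0,r_1)^3$. It is thus enough to bound $U_\ell$ and $Z_\ell$ from below. By taking subsequences, we may assume that $m$ is constant or tends to infinity.

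If $m$ is constant, $Z_\ell/\pi^\ell$ has an almost sure limit that is positive on $\overline{\mathcal E}$ (Kesten and Stigum, 1966). The result follows from $U_\ell\ge Z_\ell/m$.

Let now $m\to\infty$, and set $q_{kl}=\mathbb P(\delta_{(1,k)}=\delta_{(1,l)}=1)$. Splitting according to the last common ancestor, (A.1) gives $\sum_{l\in\mathbb G_\ell}q_{kl}\le C\pi^\ell q_k$ for $k\in\mathbb G_\ell$. Hence $\operatorname{Var}Z_\ell\le Cm\pi^{2\ell}=o((\mathbb EZ_\ell)^2)$.

The covariance of the occupation indicators of $k$ and $l$ is
$$(1-q_k-q_l+q_{kl})^m-(1-q_k)^m(1-q_l)^m\le mq_{kl}(1-q_k)^{m-1}.$$
Therefore $\operatorname{Var}U_\ell\le C\pi^\ell\sum_{k\in\mathbb G_\ell}\mathbb P(N_k=1)\le C\pi^\ell\mathbb EU_\ell$. All $p_{il}$ are less than one, so $\max_{\mathbb G_\ell}q_k\to0$. For each fixed $m_0$, it follows that $v_\ell\ge cm_0\pi^\ell$ eventually. Thus $\operatorname{Var}U_\ell=o((\mathbb EU_\ell)^2)$, and Chebyshev's inequality concludes. $\square$

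### A.2 Change of measure

Let $\varrho_s$ be a positive right eigenvector of $(p_{il}^s)$. Under $\mathbb Q_s$, draw a Markov chain of types started at $1$, with transitions $p_{il}^se^{-\Lambda(s)}\varrho_s(l)/\varrho_s(i)$. Its first $\ell$ steps define a position $K_\ell\in\mathbb G_\ell$, and
$$\mathbb Q_s(K_\ell=k)=q_k^se^{-\ell\Lambda(s)}\varrho_s(i(k))/\varrho_s(1). \tag{A.2}$$

The variable $-\log q_{K_\ell}$ is an additive functional of the finite, irreducible, aperiodic chain of successive pairs of types. We use the following classical facts (Nagaev, 1961; Hennion and Hervé, 2001). Its asymptotic mean and variance per step are $-\Lambda'(s)$ and $\Lambda''(s)$. The variance vanishes exactly when $\log p_{il}$ has the same average on all cycles, that is, when (H.3) fails. Otherwise,
$$\sup_x\Big|\mathbb Q_s\Big(-\log q_{K_\ell}+\ell\Lambda'(s)\le x\sqrt{\ell\Lambda''(s)}\Big)-\Phi(x)\Big|\le C_s\ell^{-1/2}. \tag{A.3}$$

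*Proof of Theorem 4.5.* Set $Y_\ell=\log(mq_{K_\ell})$. Lemma A.1 and (A.2) give
$$u_n\asymp m^se^{n\Lambda(s)}\,\mathbb E_{\mathbb Q_s}\big[e^{-sY_n}\min(1,e^{Y_n})\big].$$
If $\gamma\le\chi$, take $s=1$. The expectation is at most $1$ and at least $\mathbb Q_1(Y_n\le0)\ge1/2-o(1)$. If $\gamma\ge\chi_0$, take $s=0$ and use $\mathbb Q_0(Y_n\ge0)\ge1/2-o(1)$.

Otherwise take $s\in(0,1)$ with $-\Lambda'(s)=\gamma$. The integrand is at most $e^{-\min(s,1-s)|Y_n|}$. By (A.3), $Y_n$ falls in any unit interval with probability at most $Cn^{-1/2}$. It falls in $[-L,L]$ with probability at least $cn^{-1/2}$ for a large fixed $L$. The expectation is thus of order $n^{-1/2}$.

If (H.3) fails, $q_k\asymp(\pi/2)^{|k|}$ and Lemma A.1 gives the result. $\square$

**Lemma A.3.** *For a design of index $\tau$, with sums over $k\in\mathbb T_{n-1}$,*
$$\frac{\sum_{i(k)=i}\mathbb P(N_k=1)}{\sum_{i(k)=i}mq_k}\to\Phi(-\tau),\qquad\sum_k\mathbb P(N_k\ge2)=o(m\pi^n).$$

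*Proof.* The denominator is of order $m\pi^n$, and generations before $n-d$ contribute at most $Cm\pi^{n-d}$ to each sum. It is therefore enough to treat one generation $\ell=n-d$ with $d$ fixed.

By (A.2), the ratio for this generation is $\mathbb E_{\mathbb Q_1}[(1-q_{K_\ell})^{m-1}\mid i(K_\ell)=i]$. The integrand lies between $1-e^{Y_\ell}$ and $\min(1,\exp(1-e^{Y_\ell}))$.

Under (H.3), Eq. (A.3) shows that $|Y_\ell|\to\infty$ in probability and that $\mathbb Q_1(Y_\ell<0)\to\Phi(-\tau)$. Conditioning on the last type does not change these limits. Indeed, the last $\lceil\log\ell\rceil$ steps change $Y_\ell$ by $O(\log\ell)$, and the last type is asymptotically independent of the path before these steps. If (H.3) fails, $Y_\ell\to\tau$ uniformly. This proves the first claim.

The second follows from $\mathbb P(N_k\ge2)\le\min(1,m^2q_k^2)$, whose sum over $\mathbb G_\ell$ is at most $Cm\pi^\ell\,\mathbb E_{\mathbb Q_1}e^{-|Y_\ell|}$. $\square$

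## Appendix B. Information bounds

We work in the balanced model. After an affine change of the measurements, $\mu=0$ and $v=1$.

### B.1 Likelihood and scores

Give missing cells the value $\dagger$, and endow $\mathbb R\cup\{\dagger\}$ with Lebesgue measure plus a unit mass at $\dagger$. The *family* $F_{j,k}$ is the triple of values at positions $k,2k,2k+1$ of tree $j$.

Let $\varphi$ be the density of $\mathcal N(0,\mathbf C)$. Let $\varphi_\omega$ be the density of the family obtained from it by hiding the daughters that are missing in the pattern $\omega$. Given $J_k$, the families $F_{j,k}$, $j\in J_k$, are i.i.d. with density
$$f_i=\sum_\omega p^{(i)}(\omega)\varphi_\omega,\qquad i=i(k).$$

Let $g$ be the standard normal density. The likelihood is a product of one factor $g$ per ancestor and one factor per family. The latter is $f_{i(k)}(F_{j,k})/g(X_{(j,k)})$ if the mother is observed. Otherwise it is the indicator that both daughters are missing. With $s_i=\partial_hf_i/f_i$, the score is
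$$\xi=\sum_{k\in\mathbb T_{n-1}}\xi_k,\qquad\xi_k=\sum_{j\in J_k}s_{i(k)}(F_{j,k}).$$
Since $g$ does not depend on $\eta$, $s_i$ is centered given the mother. Also $\iota_i(h)=\int s_i^2f_i\le C\|h\|^2$.

Call a square integrable variable a *difference at $k$* if it is a function of the families at $k$ and is centered given $\mathcal F_{|k|}$. Differences at distinct positions are orthogonal. Across generations this is the martingale property, and within a generation it follows from conditional independence. In particular,
$$I_n(h)=\sum_{k\in\mathbb T_{n-1}}mq_k\,\iota_{i(k)}(h). \tag{B.1}$$

### B.2 Crossovers

Call a function $G$ of two families with observed mothers *alternating* if, for some $l\in\{0,1\}$, it changes sign when the two daughters of type $l$ are exchanged.

**Lemma B.1.** *Let $G$ be alternating, with $\psi=G/(f_i\otimes f_i)$ in $L^2(f_i\otimes f_i)$. For $k\in\mathbb T_{n-1}$ of type $i$ and $j\ne j'$,*
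$$\mathbb E\big[\mathbf 1_{\{j,j'\in J_k\}}\psi(F_{j,k},F_{j',k})\,\big|\,\mathcal S_n,\mathcal F_{|k|}\big]=0.$$

*Proof.* Exchange between trees $j$ and $j'$ all the values, including $\dagger$, in the subtree rooted at $2k+l$. This permutation of coordinates preserves the reference measure, $\mathcal S_n$, and the data up to generation $|k|$. It also preserves the product of all factors of the likelihood other than those of $F_{j,k}$ and $F_{j',k}$.

On $\{j,j'\in J_k\}$, these two factors multiplied by $\psi$ equal
$$G(F_{j,k},F_{j',k})\big/\big(g(X_{(j,k)})g(X_{(j',k)})\big),$$
which changes sign. The integral against any bounded function of the conditioning variables is thus equal to its opposite. $\square$

**Lemma B.2.** *Let $\partial$ be the derivative with respect to one coordinate of $\eta$. There is a symmetric alternating function $G$ such that, uniformly on $K$,*
$$\int G(F,F')\,dF'=\partial f_i(F),\qquad\int\frac{G^2}{f_i\otimes f_i}\le C .$$

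*Proof.* Let $\lambda$ be half the smallest eigenvalue of $\mathbf C$. Take independent vectors $W\sim\mathcal N(0,\mathbf C-\lambda\mathbf I)$ and $W_1,W_2\sim\mathcal N(0,\lambda\mathbf I)$. Let $H$ be the law of $(z,z')=(W+W_1,W+W_2)$.

Both marginals of $H$ have density $\varphi$. Moreover, $H$ is invariant under the exchange of any single coordinate between $z$ and $z'$. Let $H_{\omega,\omega'}$ be the density of the pair after hiding daughters according to $\omega$ in $z$ and $\omega'$ in $z'$.

In the coordinates $(z\pm z')/\sqrt2$, the covariance of $H$ is $\operatorname{diag}(2\mathbf C-\lambda\mathbf I,\lambda\mathbf I)$, while that of $\varphi\otimes\varphi$ is $\operatorname{diag}(\mathbf C,\mathbf C)$. The first is strictly smaller than twice the second. This inequality holds in the original coordinates too, and passes to principal submatrices. Hence, for every polynomial $R$,
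$$\int R^2H_{\omega,\omega'}^2\big/(\varphi_\omega\otimes\varphi_{\omega'})<\infty, \tag{B.2}$$
because the integrand is a polynomial times the exponential of a negative definite quadratic form.

Suppose first that the parameter is $b_0$, $b_1$ or $\kappa$. It is the entry $(\alpha,\beta)$ of $\mathbf C$, where $\alpha\ne\beta$ and we may take $\beta$ to be a daughter. If the pattern $\omega$ shows both coordinates, the identity of Plackett (1954) gives $\partial\varphi_\omega=\partial_{z_\alpha}\partial_{z_\beta}\varphi_\omega$. Otherwise $\partial\varphi_\omega=0$. Summing over the patterns of the first kind, set
$$G=\sum_\omega p^{(i)}(\omega)\,(\partial_{z_\alpha}-\partial_{z'_\alpha})(\partial_{z_\beta}-\partial_{z'_\beta})H_{\omega,\omega}.$$
Exchanging the two families changes the sign of both operators, so $G$ is symmetric. Exchanging $z_\beta$ and $z'_\beta$ changes the sign of the second only, so $G$ is alternating. Integration in $z'$ removes all terms containing a derivative in $z'$, and leaves $\partial f_i$.

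If the parameter is $r_i$, then $\partial f_i=\varphi_{11}+\varphi_{00}-\varphi_{10}-\varphi_{01}$. Set
$$G=H_{11,00}+H_{00,11}-H_{10,01}-H_{01,10}.$$
This function is symmetric and has the required marginal. By the invariance of $H$, exchanging the odd daughters swaps $H_{11,00}$ with $H_{10,01}$, and $H_{00,11}$ with $H_{01,10}$. So $G$ is alternating. For the parameter $r_{1-i}$, take $G=0$.

In each case, (B.2) and (H.1) show that $\int G^2/(f_i\otimes f_i)$ is finite. These Gaussian integrals are continuous in $\eta$, hence bounded on $K$. $\square$

### B.3 Proof of Theorem 4.1

*Upper bound.* Combine the five kernels of Lemma B.2 with the coordinates of $h$ as coefficients. This gives a symmetric kernel $\psi_i$ with
$$\mathbb E[\psi_i(F,F')|F]=s_i(F),\qquad\mathbb E\psi_i^2\le C\|h\|^2,$$
which satisfies the conclusion of Lemma B.1. Set
$$\zeta_k=\mathbf 1_{\{N_k\ge2\}}\Big(\xi_k-\frac1{N_k-1}\sum_{j<j'\text{ in }J_k}\psi_{i(k)}(F_{j,k},F_{j',k})\Big).$$
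By Lemma B.1, $\zeta_k$ is a difference at $k$, and $\mathbb E(\zeta_k|\mathcal S_n)=\mathbb E(\mathbf 1_{\{N_k\ge2\}}\xi_k|\mathcal S_n)$. Applying (2.1) given $J_k$ yields $\mathbb E\zeta_k^2\le C\|h\|^2\mathbb P(N_k\ge2)$.

If $N_k=1$, the only observed family at $k$ can be read from $\mathcal S_n$. Thus $\xi^{(1)}=\sum_k\mathbf 1_{\{N_k=1\}}\xi_k$ is a function of $\mathcal S_n$. It is orthogonal to $\zeta=\sum_k\zeta_k$, and therefore to $\mathbb E(\zeta|\mathcal S_n)$. Consequently,
$$I_n^{\mathcal S}(h)=\mathbb E[(\xi^{(1)})^2]+\mathbb E[\mathbb E(\zeta|\mathcal S_n)^2].$$
The first term is $\sum_k\mathbb P(N_k=1)\iota_{i(k)}(h)$. The second is at most $\mathbb E\zeta^2=\sum_k\mathbb E\zeta_k^2$. This proves (4.1), and hence $I_n^{\mathcal S}(h)\le Cu_n\|h\|^2$.

*Lower bound.* Consider a family of type $i$ with mother $x$. Let $d_l$ indicate that daughter $l$ is observed, and let $y_l$ be her value, taken here as zero if she is missing. The variables $\alpha_l=y_l-p_{il}b_lx$ and $\beta_l=d_l-p_{il}$ are centered given $x$.

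Write $h=(h_1,\dots,h_5)$. Differentiating $\mathbb E[xy_l]=p_{il}b_l$, $\mathbb E[d_0d_1]=r_i$ and $\mathbb E[y_0y_1]=r_i\kappa$ gives
$$\begin{gathered}\mathbb E[x\alpha_0s_i]=p_{i0}h_1,\qquad\mathbb E[x\alpha_1s_i]=p_{i1}h_2,\qquad\mathbb E[\beta_0\beta_1s_i]=h_{4+i},\\ \mathbb E[\alpha_0\alpha_1s_i]=r_ih_3+\kappa h_{4+i}-p_{i0}p_{i1}(b_1h_1+b_0h_2).\end{gathered}$$
For $i=0,1$, these linear forms together determine $h$. By compactness of $K$, there are a type $i$ and a pair $(A,A')$ among $(x,\alpha_0)$, $(x,\alpha_1)$, $(\beta_0,\beta_1)$, $(\alpha_0,\alpha_1)$ such that $|\mathbb E[AA's_i]|\ge c\|h\|$. In particular $\iota_i(h)\ge c\|h\|^2$, and (B.1) gives $I_n(h)\asymp m\pi^n\|h\|^2$.

For $k\in\mathbb T_{n-1}$ of type $i$, with sums over $j\in J_k$, set
$$\Gamma_k=\frac{\mathbf 1_{\{N_k\ge1\}}}{N_k}\Big\{\Big(\sum_jA_j\Big)\Big(\sum_jA'_j\Big)-\sum_j\mathbb E[A_jA'_j|x_j]\Big\}.$$
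Each sum can be computed from the three unordered lists, so $\Gamma_k$ is a function of $\mathcal S_n$. It is a difference at $k$, since $A'_j$ is centered given $x_j$. As $A$ and $A'$ are centered with finite fourth moments,
$$\mathbb E\Gamma_k^2\le C\,\mathbb P(N_k\ge1),\qquad\mathbb E[\Gamma_k\xi_k]=\mathbb P(N_k\ge1)\,\mathbb E[AA's_i].$$
In the second identity, a product $A_jA'_{j'}$ with $j\ne j'$ contributes nothing: against each term of $\xi_k$, one of its factors is centered and independent of the rest.

With $\Gamma=\sum_k\Gamma_k$, the Cauchy–Schwarz inequality and Lemma A.1 give
$$I_n^{\mathcal S}(h)\ge(\mathbb E[\Gamma\xi])^2/\mathbb E\Gamma^2\ge cu_n\|h\|^2.\qquad\square$$

*Proof of Corollary 4.2.* Take $h=\eta'-\eta$. Along the segment from $\eta$ to $\eta'$, the derivative of $\mathbb ET$ is $\mathbb E[T\,\mathbb E(\xi|\mathcal S_n)]$. Its absolute value is at most $I_n^{\mathcal S}(h)^{1/2}$. $\square$

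*Proof of Theorem 4.6 (i).* Divide (4.1) by (B.1) and apply Lemma A.3. $\square$

## Appendix C. Convergence of estimators for the BAR process

Assume (H.1–2) and fix a type $i$. All bounds are uniform under (H.2). Put
$$w_k=N_{2k+i},\qquad\mu_k=\mathbb EX_{(1,k)},\qquad R_k=\overline X_{2k+i}-a_i-b_i\overline X_k .$$
Unless specified, sums run over $k\in\mathbb T_{n-1}$ with $w_k>0$. Set
$$M=\sum w_k,\qquad D=\sum w_k(\mu_k-x_i^*)^2,\qquad Q=\min_y\sum w_k(\overline X_k-y)^2 .$$
Since $M\ge M'$ and $\mathbb EM\le Cm\pi^n$, Lemma A.2 shows that $M$ and $M'$ are of exact order $m\pi^n$ in $\mathbb P_{\overline{\mathcal E}}$-probability.

### C.1 Preliminary results

Let $\mathcal C=\sigma(N_k,k\ge1)$. Given $\mathcal F_\ell$, the subtrees below distinct positions $k\in\mathbb G_\ell$ evolve independently. The law of the observation process below $k$ is invariant under permutations of $J_k$, and these permutations preserve all counts.

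Given $\mathcal F_\ell\vee\mathcal C$, the set $J_{2k+i}$ is therefore a uniform subset of $J_k$ of size $w_k$, independent of the new noise. Hence the $R_k$, $k\in\mathbb G_\ell$, are centered and independent given $\mathcal F_\ell\vee\mathcal C$.

By Minkowski's inequality, the $X_{(j,k)}$ have uniformly bounded fourth moments. Given the observation process, $\overline X_k$ is a mean of $N_k$ i.i.d. variables. Moreover $R_k=(\overline X_{2k+i}-\mu_{2k+i})-b_i(\overline X_k-\mu_k)$. Thus
$$\mathbb E[(\overline X_k-\mu_k)^4|\mathcal C]\le CN_k^{-2},\qquad\mathbb E[R_k^4|\mathcal C]\le Cw_k^{-2}. \tag{C.1}$$
Since $w_k\le N_k$, the Cauchy–Schwarz inequality gives
$$\mathbb E[w_k^2(\overline X_k-x_i^*)^2R_k^2|\mathcal C]\le C\big(w_k(\mu_k-x_i^*)^2+1\big).$$
The expected number of terms in our sums is at most $u_n$. Orthogonality and Markov's inequality given $\mathcal C$ now yield
$$\begin{gathered}\sum w_k(\overline X_k-\mu_k)^2=O_P(u_n),\qquad\sum w_kR_k=O_P(\sqrt M),\\ \sum w_k(\overline X_k-x_i^*)R_k=O_P\big(\sqrt{D+u_n}\big).\end{gathered} \tag{C.2}$$

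**Lemma C.1.** *Under $\mathbb P_{\overline{\mathcal E}}$, $D+u_n=O_P(Q)$. Moreover, $M'(x_0^*-x_1^*)^2\le CD$.*

*Proof.* For $k\in\mathbb G_{n-2}$, set
$$Q_k=(\overline X_{2k}-\overline X_{2k+1})^2\big/(w_{2k}^{-1}+w_{2k+1}^{-1})$$
if both weights are positive, and $Q_k=0$ otherwise. Minimizing separately on each pair of sisters shows that $Q\ge\sum_kQ_k$. The $Q_k$ are independent given $\mathcal F_{n-2}$.

Suppose $N_k\ge1$. Both daughter positions are occupied with conditional probability at least $\min(r_0,r_1)$. A binomial variable with parameters $N\ge1$ and $p$ is at least $Np/2$ with probability at least $p/2$. So, with conditional probability at least $c$, one has $w_l\ge cN_l>0$ for both $l=2k$ and $l=2k+1$.

Condition further on the observation process, and put $t^2=N_{2k}^{-1}+N_{2k+1}^{-1}$. Then $\overline X_{2k}-\overline X_{2k+1}$ is a constant $y$ plus a centered variable with variance at least $t^2/B$ and fourth moment at most $Ct^4$. Its square has mean at least $c(y^2+t^2)$ and second moment at most $C(y^2+t^2)^2$. By the Paley–Zygmund inequality, this square exceeds $ct^2$ with probability at least $c$.

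It follows that $\mathbb P(Q_k\ge c\,|\mathcal F_{n-2})\ge c$ at every occupied $k$. Lemma A.2 and Chebyshev's inequality give $u_n=O_P(Q)$.

Next, for any real $y$ and $l\in\{0,1\}$,
$$(1-b_l)(x_l^*-y)=(\mu_{2k+l}-y)-b_l(\mu_k-y).$$
For $k\in\mathbb G_{n-2}$, the weights $w_k$ and $w_{2k+l}$ are at least $M'_k$. Squaring and summing gives
$$M'(x_l^*-y)^2\le C\sum w_k(\mu_k-y)^2. \tag{C.3}$$
The choice $l=1-i$, $y=x_i^*$ proves the second claim.

Finally, let $\nu=M^{-1}\sum w_k\mu_k$ and $D'=\sum w_k(\mu_k-\nu)^2$. The triangle inequality and (C.2) give $\sqrt{D'}\le\sqrt Q+O_P(\sqrt{u_n})$. By (C.3) with $l=i$ and $y=\nu$,
$$D=D'+M(\nu-x_i^*)^2\le(1+CM/M')D'=O_P(Q).\qquad\square$$

### C.2 Proof of Theorem 4.3

Let $\overline z=M^{-1}\sum w_k(\overline X_k-x_i^*)$. By (C.2), $M\overline z^2=O_P(D+u_n)$. The normal equations, (C.2) and Lemma C.1 give
$$\overline b_i-b_i=\frac{\sum w_k(\overline X_k-x_i^*)R_k-\overline z\sum w_kR_k}{Q}=O_P\big((D+u_n)^{-1/2}\big).$$
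The rate for the slopes follows from the second claim of Lemma C.1. The normal equations also give
$$(1-\overline b_i)(\overline x_i^*-x_i^*)=M^{-1}\sum w_kR_k-(\overline b_i-b_i)\overline z=O_P(M^{-1/2}).$$
Since $\overline b_i$ is consistent and $1-b_i\ge1/B$, this is the rate for the fixed points.

The error of the pooled estimator of $(a_i,b_i)$ is $\widehat{\mathbf S}^{-1}\widehat{\mathbf V}$, where, with $\mathbf x_{j,k}=(1,X_{(j,k)})^t$,
$$\widehat{\mathbf S}=\sum_k\sum_{j\in J_{2k+i}}\mathbf x_{j,k}\mathbf x_{j,k}^t,\qquad\widehat{\mathbf V}=\sum_k\sum_{j\in J_{2k+i}}\mathbf x_{j,k}\,\varepsilon_{(j,2k+i)}.$$
Both $\mathbb E\operatorname{tr}\widehat{\mathbf S}$ and, by orthogonality, $\mathbb E\|\widehat{\mathbf V}\|^2$ are at most $Cm\pi^n$. Moreover,
$$M^{-1}\det\widehat{\mathbf S}=\min_y\sum_k\sum_{j\in J_{2k+i}}(X_{(j,k)}-y)^2 .$$
This is at least half the sum of $(X_{(j,2k)}-X_{(j,2k+1)})^2$ over the pairs $(j,k)$ counted by $M'$. The Paley–Zygmund argument of Lemma C.1 shows that it is at least $cM'$ with probability tending to one. The smallest eigenvalue of $\widehat{\mathbf S}$ is at least its determinant divided by its trace, so
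$$\|\widehat{\mathbf S}^{-1}\|=O_P\big((m\pi^n)^{-1}\big). \tag{C.4}$$
The rate for $\widehat\theta_n$ follows. $\square$

### C.3 Proof of Theorem 4.6 (ii)

The error of $(\overline a_i,\overline b_i)$ is $\overline{\mathbf S}^{-1}\overline{\mathbf V}$, where, with $\overline{\mathbf x}_k=(1,\overline X_k)^t$,
$$\overline{\mathbf S}=\sum w_k\overline{\mathbf x}_k\overline{\mathbf x}_k^t,\qquad\overline{\mathbf V}=\sum w_k\overline{\mathbf x}_kR_k.$$
Positions with $N_k=1$ contribute the same terms as in $\widehat{\mathbf S}$ and $\widehat{\mathbf V}$. For the others, (C.1) and orthogonality give
$$\mathbb E\|\overline{\mathbf S}-\widehat{\mathbf S}\|+\mathbb E\|\overline{\mathbf V}-\widehat{\mathbf V}\|^2\le C\sum_{k\in\mathbb T_{n-1}}\big(mq_k-\mathbb P(N_k=1)\big).$$
By Lemma A.3 with $\tau=-\infty$, the right-hand side is $o(m\pi^n)$. Together with (C.4), this proves the claim. $\square$

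### C.4 Proof of Corollary 4.4

Reject symmetry when $|\overline x_0^*-\overline x_1^*|\ge d_n/2$ or $|\overline b_0-\overline b_1|\ge e_n/2$. Theorem 4.3 gives the first statement in (ii).

For the lower bounds, take the balanced model with $\mu=0$, $v=1$, $b_0=b_1=1/2$ and $\kappa=1/4$. It satisfies the null hypothesis, and it satisfies (H.2), as do its small Gaussian perturbations.

First move $b_0$ by $e$ within the balanced model. The variable $\mathbb P(\overline{\mathcal E}|\mathcal F_n)$ is a function of the counts and does not depend on $b_0$. Apply Corollary 4.2 to $T\,\mathbb P(\overline{\mathcal E}|\mathcal F_n)$ and divide by $\mathbb P(\overline{\mathcal E})$. The two conditional laws of $\mathcal S_n$ are then at total variation distance at most $C\sqrt{u_n}\,e$.

With $e=2cu_n^{-1/2}$ and $c$ small, this distance is at most $1/2$. Any estimator then errs by at least $e/2$ with probability at least $1/4$ under one of the two laws, which proves (i). With $e=e_n$, every test has risk at least $1-C\sqrt{u_n}\,e_n$.

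Now move only $a_0$, by $d_n/2$. This moves $x_0^*$ by $d_n$. Given the observation process, the Kullback–Leibler divergence between the laws of the labelled data is at most $Cd_n^2\sum_{k\in\mathbb T_n}N_k$. By Pinsker's inequality, every test has risk at least $1-C\sqrt{m\pi^n}\,d_n$. The two bounds on the risk complete the proof of (ii). $\square$
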